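\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand*{\qed}{\hfill\ensuremath{\square}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\allowdisplaybreaks

\begin{document}

\title{On the sufficiency of polynomial initial conditions of bounded degree for the local uniform asymptotic stability of smooth time-delay systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stability of a retarded differential equation is defined through an infinite-dimensional set of initial conditions. Lhachemi and Shorten showed that, for Lipschitz systems driven by a forward invariant family of signals, it suffices to consider those with a square integrable derivative. We show that a finite-dimensional set suffices for local uniform asymptotic stability when the vector field has a uniformly H\"older continuous derivative. If the property holds for polynomial initial conditions up to an explicit degree, then it holds for continuous initial conditions in uniform norm. The degree depends only on the dimension and on the product of the Lipschitz constant and the maximal delay. No small delay, spectral gap, or exponential decay is assumed. A global version holds for systems with uniformly bounded trajectories when all degrees are tested. For linear systems, and for the local exponential stability of systems that are uniformly differentiable at the origin, the test space can have the dimension of the system. Two examples show that differentiability cannot be dropped and that the result on polynomials does not extend to mere Lyapunov stability of nonlinear systems.
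\end{abstract}

\section{Introduction}

A feedback loop closed over a network is subject to delays that change with the traffic, and the history from which it starts is rarely known. Stability should therefore be guaranteed for every continuous initial condition. The available evidence often covers far fewer. Lyapunov-Krasovskii functionals that contain the derivative of the state~\cite{fridman} apply to the Sobolev space $W$ of functions with a square integrable derivative, and simulations typically start from constant or polynomial histories. This raises the question of how small a set of initial conditions can be while still deciding stability.

Lhachemi and Shorten~\cite{LS} proved that $W$ is large enough. Their main theorem concerns Lipschitz vector fields driven by a forward invariant family of signals. It transfers stability, local uniform asymptotic stability, and local exponential stability from $W$ to the continuous functions, and it gives global versions of the last two for globally Lipschitz vector fields. For time-invariant systems, Karafyllis \emph{et al.}~\cite{KPCW} then studied global asymptotic stability in Sobolev and H\"older spaces, and showed that it is uniform on continuous functions exactly when the reachability sets are bounded. This boundedness can fail~\cite{MH}; see~\cite{BCMW} for essentially bounded initial conditions. All these spaces contain every trajectory after one delay interval. The transfer argument of~\cite{LS} rests on this fact, and so it does not apply to finite-dimensional spaces.

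Finite-dimensional reductions are known under structural assumptions. The stability of a linear system is encoded in its fundamental matrix, which corresponds to discontinuous initial data~\cite{HVL,BBD}. For linear time-invariant systems, there are finite tests of the positivity of a functional, based on Legendre polynomials~\cite{BGS} or on exponentials~\cite{Alek}. Nonlinear systems can be reduced to a center manifold in the time-invariant case~\cite{HVL}, or to an inertial manifold under small-delay, frequency-domain, or spectral gap conditions~\cite{Chicone,Anik,BH}. Both reductions need a uniform separation between slow and fast modes, which a system with a large time-varying delay need not have. We are not aware of a finite-dimensional test space for the asymptotic stability of nonlinear systems without such a separation.

This paper provides one, in the setting of~\cite{LS}.
\begin{itemize}
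\item If the vector field has a uniformly H\"older continuous derivative, then for local uniform asymptotic stability $W$ can be replaced by the polynomials of degree at most $N_*$. The number $N_*$ is very large, but it is explicit and depends only on the dimension $n$ and on the product of the Lipschitz constant and the maximal delay (Theorem~\ref{thm:main}).
\item If this regularity holds on every ball and the trajectories are uniformly bounded, then polynomials of all degrees decide global uniform asymptotic stability (Theorem~\ref{thm:global}).
\item A space of exponentials of dimension $n$ decides all three stability properties of linear systems. It also decides the local exponential stability of systems that are uniformly differentiable at the origin (Theorem~\ref{thm:linear}).
\end{itemize}
Differentiability is not assumed in~\cite{LS}, but without it no finite-dimensional space works (Example~\ref{ex:lip}). Moreover, polynomials do not decide the mere stability of smooth nonlinear systems (Example~\ref{ex:stab}).

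The main proof tracks an arbitrary small trajectory by one issued from a polynomial. It uses several classical ideas: the Lyapunov-Perron method, volume growth in Hilbert spaces~\cite{Ruelle,Temam}, and the selection of good initial times due to Pliss~\cite{Pliss}, in its subadditive form~\cite{KM}. The stable manifold theorem of~\cite{Ruelle} holds at almost every point of an invariant measure and gives no uniform size, while the results of~\cite{CP} require effective hyperbolicity. Neither setting is available here. The new ingredient is a selection of time scales along which the number of slow directions is allowed to change (Lemma~\ref{lem:scales}).

Section~\ref{sec:context} fixes the setting. Section~\ref{sec:main} contains the results, their proofs, and the counterexamples. Section~\ref{sec:conclusion} lists open questions.

\textbf{Notation} Time is scaled so that the maximal delay $h_M$ equals $1$. A Lipschitz constant $L$ below thus stands for $Lh_M$ in the original units. The Euclidean norm is $|\cdot|$, the space $\cC=\cC^0([-1,0];\R^n)$ carries the uniform norm $\|\cdot\|_\infty$, and $x_t=x(t+\cdot)$. The Hilbert space $W$ consists of the absolutely continuous $\phi\in\cC$ for which $\|\phi\|_W^2=|\phi(0)|^2+\|\dot\phi\|_{L^2}^2$ is finite. Note that $\|\phi\|_\infty\le\sqrt2\|\phi\|_W$. We write $\cP_N$ for the $\R^n$-valued polynomials of degree at most $N$, and $\cE_\lambda=\{e_\lambda v: v\in\R^n\}$ with $e_\lambda(\theta)=e^{\lambda\theta}$. Both spaces carry the norm of $W$. For an operator $B$ on $W$, the singular values are $\sigma_k(B)=\inf\{\|B-F\|:\operatorname{rank}F<k\}$. We set $\omega_k(B)=\sigma_1(B)\cdots\sigma_k(B)=\|\wedge^kB\|$ and $\omega_0=1$. This is the largest factor by which $B$ multiplies $k$-dimensional volumes, so $\omega_k(BQ)\le\omega_k(B)\omega_k(Q)$; see~\cite[Chap.~V]{Temam}. The classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones.

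\section{Context and motivating example}\label{sec:context}

\subsection{Definitions}

We study
\begin{equation}\label{eq:sys}
\dot x(t)=f(\zeta(t),x_t),\qquad t\ge0,\quad x_0\in\cC,\quad \zeta\in\cH .
\end{equation}
The standing assumptions are those of~\cite{LS}. The map $f:A\times\cC\to\R^n$, with $A$ a subset of a Euclidean space, is continuous, is locally Lipschitz in its second argument, and satisfies $f(\cdot,0)=0$. The nonempty family $\cH\subset\cC^0(\R_+;A)$ is \emph{forward invariant}: $\zeta(s+\cdot)\in\cH$ whenever $\zeta\in\cH$ and $s\ge0$. The following notions are also taken from~\cite{LS}.

\begin{definition}
Let $X\subset\cC$ be a normed space. Suppose that, for some $r_0>0$, all solutions with $x_0\in X$, $\|x_0\|_X<r_0$, and $\zeta\in\cH$ exist on $\R_+$. System (\ref{eq:sys}) is \emph{$(X,\cH)$-stable} if these solutions satisfy $|x(t)|\le\alpha_0(\|x_0\|_X)$ for a common $\alpha_0\in\mathcal K$. It is \emph{$(X,\cH)$-locally uniformly asymptotically stable} if they satisfy $|x(t)|\le\beta(\|x_0\|_X,t)$ for a common $\beta\in\mathcal{KL}$. It is \emph{$(X,\cH)$-locally exponentially stable} if one can take $\beta(s,t)=Cse^{-\kappa t}$ with $\kappa>0$. The last two properties are \emph{global} when $r_0=+\infty$.
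\end{definition}

For $H>0$ let $\cB_H=\{\phi\in\cC:\|\phi\|_\infty<H\}$, and let $Df$ denote the Fr\'echet derivative in the second argument. We use three conditions, the first of which is the hypothesis of~\cite{LS}.
\begin{itemize}
\item[(L)] For all $\xi\in A$, the map $f(\xi,\cdot)$ is $L$-Lipschitz on $\cB_H$.
\item[(D)] $Df(\xi,0)$ exists, and $\sup_{\xi}|f(\xi,\phi)-Df(\xi,0)\phi|=o(\|\phi\|_\infty)$ as $\phi\to0$.
\item[(S)] $Df$ exists on $A\times\cB_H$ and satisfies there $\|Df(\xi,\phi)-Df(\xi,\psi)\|\le K_0\|\phi-\psi\|_\infty^\alpha$, for some $K_0>0$ and $\alpha\in(0,1]$.
\end{itemize}

\subsection{Motivating example}

Consider
\begin{equation}\label{eq:ex}
\dot x(t)=F\big(x(t),x(t-h(t))\big),
\end{equation}
where $F$ is twice continuously differentiable, $F(0,0)=0$, and $h$ ranges over a forward invariant family of continuous delays with values in $[0,1]$. The map $f(\xi,\phi)=F(\phi(0),\phi(-\xi))$ satisfies (L), (D), and (S) for every $H$. No differentiability of $h$ is needed.

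Suppose that local uniform asymptotic stability is known for initial conditions in $\cP_N$. The theorem of~\cite{LS} does not apply, since $x_t$ is in general never a polynomial. Approximating $x_t$ by a polynomial does not settle the matter either. The error may be amplified exponentially, and when the convergence is not exponential the time needed to halve the state is unbounded near the origin. The polynomial must therefore be corrected so as to cancel the effect of the error over an arbitrarily long horizon. We show below that a fixed number of coefficients is enough for this.

\section{Main results}\label{sec:main}

\subsection{Equivalence of $(\cP_N,\cH)$ and $(\cC,\cH)$ local uniform asymptotic stability}

Define
\begin{equation*}
M=e^L\sqrt{2+2L^2},\qquad m=2n\big(\lceil9M^4\rceil+1\big),\qquad N_*=\lceil30\,m^2M^{2m}\rceil .
\end{equation*}

\begin{theorem}\label{thm:main}
Assume (L) and (S) for some $H>0$, and let $N\ge N_*$. Then (\ref{eq:sys}) is $(\cP_N,\cH)$-locally uniformly asymptotically stable if and only if it is $(\cC,\cH)$-locally uniformly asymptotically stable.
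\end{theorem}

\begin{remark}
The degree $N_*$ does not depend on $\cH$, $K_0$, $\alpha$, or the rate of convergence. The equivalence extends to every normed space that contains $\cP_{N_*}$ and embeds continuously in $\cC$. This includes $W$ and the Sobolev spaces of all higher orders.
\end{remark}

We first collect some estimates. In this subsection and the next, (L) and (S) are in force, operator norms are those of $W$, and the times that index states and operators are integers.

If $|\dot d(\tau)|\le L\|d_\tau\|_\infty$ for real $\tau\in[0,1]$, Gr\"onwall's inequality gives the smoothing estimate used in~\cite{LS}:
\begin{equation}\label{eq:smooth}
\sup_{[-1,1]}|d|\le e^L\|d_0\|_\infty,\qquad \|d_1\|_W\le\frac{M}{\sqrt2}\|d_0\|_\infty .
\end{equation}
Let $\Pi=\Pi_N$ be the orthogonal projection of $W$ onto $\cP_N$, with $N\ge1$. Then
\begin{equation}\label{eq:proj}
\|\phi-\Pi\phi\|_\infty\le N^{-1/2}\|\phi\|_W .
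\end{equation}
Indeed, $d=\phi-\Pi\phi$ satisfies $d(0)=0$, and $\dot d$ is $L^2$-orthogonal to $\cP_{N-1}$. The Legendre operator $g\mapsto(\theta(1+\theta)g')'$ has eigenvalues $k(k+1)$, and $|\theta(1+\theta)|\le1/4$. Hence any $g\in W$ lies within $L^2$-distance $\|\dot g\|_{L^2}/(2N)$ of $\cP_{N-1}$. Taking $g(\theta)=\int_{-1}^\theta d$ gives $\|d\|_{L^2}^2=-\langle g,\dot d\rangle_{L^2}\le\|d\|_{L^2}\|\dot d\|_{L^2}/(2N)$. Thus $\|d\|_\infty^2\le2\|d\|_{L^2}\|\dot d\|_{L^2}\le\|\phi\|_W^2/N$.

A \emph{segment} of length $T$ and size $r\le H/3$ is a solution $x$ of (\ref{eq:sys}) on $[-1,T]$, together with its signal $\zeta$, such that $\|x_t\|_W\le r$ for $t=0,\dots,T$. Let $U_{t,s}$ be the evolution operator of the linearized equation $\dot z(\tau)=Df(\zeta(\tau),x_\tau)z_\tau$. By (\ref{eq:smooth}) and (\ref{eq:proj}),
\begin{equation}\label{eq:U}
\|U_{t+1,t}\|\le M,\qquad\|U_{t+1,t}(I-\Pi_N)\|\le M/\sqrt N .
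\end{equation}
In particular $\sigma_k(U_{t+1,t})\to0$ as $k\to\infty$, uniformly over all segments. Using (\ref{eq:U}) with the degree $\lceil9M^4\rceil$, we get $\sigma_k(U_{t+1,t})\le1/(3M)$ for $k>m/2$. Hence $\omega_m(U_{t+1,t})\le3^{-m/2}$, and
\begin{equation}\label{eq:vol}
\omega_m(U_{t,s})\le e^{-(t-s)} .
\end{equation}

Let $y$ be another solution with the same signal, and let $v_t=y_t-x_t$. If $\|v_t\|_\infty\le\bar r:=H/(2M)$, then by (\ref{eq:smooth}) the state of $y$ stays in $\cB_H$ for one more unit of time. We then write $v_{t+1}=U_{t+1,t}v_t+G_t(v_t)$. We have $G_t(0)=0$ and, for $\|v\|_\infty,\|v'\|_\infty\le\bar r$,
\begin{equation}\label{eq:G}
\|G_t(v)-G_t(v')\|_W\le K\max(\|v\|_\infty,\|v'\|_\infty)^\alpha\|v-v'\|_\infty ,
\end{equation}
where $K$ depends only on $K_0$ and $L$. To see this, note that by (S) the difference of the two perturbed solutions solves the linearized equation with a forcing term bounded by $K_0e^{2L}\max(\|v\|_\infty,\|v'\|_\infty)^\alpha\|v-v'\|_\infty$, and apply Gr\"onwall's inequality.

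Set $\delta=\alpha/8$. We call an interval $[s,t]$ \emph{$a$-short} if $t-s\le e^{\delta a}$ and $\|U_{t'',t'}\|\le e^{\delta a}$ for all $s\le t'\le t''\le t$. Given times $t_0<\dots<t_J$, we always write
\begin{equation*}
B_j=U_{t_j,t_{j-1}},\qquad Q_j=U_{t_j,t_0}.
\end{equation*}
The first lemma reduces tracking to a linear problem. Its operator $R_j$ gives a change of the initial polynomial that has almost the same effect at time $t_j$ as an error present at time $t_{j-1}$.

\begin{lemma}\label{lem:track}
There is $a_*$, depending only on $K,M,H,\alpha$, such that the following hold along every segment.

(a) Let $a\ge a_*$, $\Gamma=e^{\delta a}$, and let $[s,t]$ be $a$-short. A deviation $v\in W$ at time $s$ with $\|v\|_\infty\le4\Gamma e^{-a}$ produces at time $t$ a deviation $U_{t,s}v+g(v)$, where $g(0)=0$ and $\|g(v)-g(v')\|_W\le\|v-v'\|_\infty/(16\Gamma^2)$.

(b) Let $t_0<\dots<t_J$ and $a_*\le a_0\le\dots\le a_J$ be such that $a_j\le(1+\delta)a_{j-1}$ and $[t_{j-1},t_j]$ is $a_{j-1}$-short for each $j$. Assume that $\|x_{t_0}-\Pi x_{t_0}\|_\infty\le e^{-2a_0}$ and that there are linear maps $R_j:W\to\cP_N$ with
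\begin{align}
\|B_j-Q_jR_j\|&\le\tfrac14e^{a_{j-1}-a_j},&&1\le j\le J,\label{eq:T1}\\
\sum_{i=j+1}^J\|Q_jR_i\|e^{-a_{i-1}}&\le e^{-(1-\delta)a_j},&&0\le j<J.\label{eq:T2}
\end{align}
Then there is $p\in\cP_N$ with $\|p\|_W\le\|x_{t_0}\|_W+e^{-a_0/2}$ such that the solution with the same signal and $y_{t_0}=p$ satisfies $\|y_{t_J}-x_{t_J}\|_W\le e^{-a_J}$.
\end{lemma}

\textbf{Proof.}
(a) We use induction on $t$, the case $t=s$ being trivial. For $s\le i<t$, the induction hypothesis and (\ref{eq:smooth}) give $\|v_i-v_i'\|_\infty\le2M\Gamma\|v-v'\|_\infty$. In particular $\|v_i\|_\infty\le8M\Gamma^2e^{-a}\le\bar r$ if $a_*$ is large. We have $g(v)=\sum_{i=s}^{t-1}U_{t,i+1}G_i(v_i)$ and $e^{-\alpha a}=\Gamma^{-8}$. By (\ref{eq:G}), the Lipschitz constant of $g$ is at most
\begin{equation*}
\Gamma^2K(8M\Gamma^2e^{-a})^\alpha\,2M\Gamma\le16KM^2\Gamma^{-3},
\end{equation*}
which is below $1/(16\Gamma^2)$ if $a_*$ is large.

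(b) Let $\Gamma_j=e^{\delta a_j}$ and $\psi=\Pi x_{t_0}-x_{t_0}$, and let $g_j$ be the map given by (a) on $[t_{j-1},t_j]$. Consider $w=(w_1,\dots,w_J)$ in the closed unit ball of $W^J$ for the norm $\max_je^{a_j}\|w_j\|_W$. With $w_0=0$, define
\begin{equation*}
\pi_j=-\sum_{i=j+1}^JR_iw_{i-1},\qquad z_0=\psi+\pi_0,\qquad z_j=w_j+Q_j\pi_j\quad(j\ge1).
\end{equation*}
By (\ref{eq:T2}), both $\|z_j\|_\infty$ and the Lipschitz constant of $w\mapsto z_j\in\cC$ are at most $4\Gamma_je^{-a_j}$. Set
\begin{equation*}
\mathcal T(w)_1=B_1\psi+g_1(z_0),\qquad \mathcal T(w)_j=(B_j-Q_jR_j)w_{j-1}+g_j(z_{j-1})\quad(j\ge2).
\end{equation*}
Since $e^{a_j}\le\Gamma_{j-1}e^{a_{j-1}}$, part (a) shows that $w\mapsto e^{a_j}g_j(z_{j-1})$ is bounded by $1/4$ and is $1/4$-Lipschitz. Also $e^{a_1}\|B_1\psi\|_W\le M\Gamma_0^2e^{-a_0}\le1/4$ if $a_*$ is large. With (\ref{eq:T1}), this shows that $\mathcal T$ is a contraction of the unit ball into itself.

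Let $w$ be its fixed point. Using $\pi_{j-1}=\pi_j-R_jw_{j-1}$, we find $z_j=B_jz_{j-1}+g_j(z_{j-1})$ for $1\le j\le J$. Hence $z_j=y_{t_j}-x_{t_j}$ for the solution issued from $p=x_{t_0}+z_0=\Pi x_{t_0}+\pi_0\in\cP_N$. Finally $z_J=w_J$, and $\|\pi_0\|_W\le e^{-a_0/2}$ by (\ref{eq:T2}).
\qed

The next two lemmas construct such operators from estimates on volumes. The second one combines the Pliss selection with the projection $\Pi$.

\begin{lemma}\label{lem:corr}
Let $B,Q$ be bounded operators on $W$, and let $k\ge0$ satisfy $\omega_k(BQ\Pi)>0$. There is a linear map $R:W\to\cP_N$ with
\begin{equation}\label{eq:corr1}
\|B-BQR\|\le\frac{\omega_{k+1}(B)\,\omega_k(Q)}{\omega_k(BQ\Pi)} .
\end{equation}
If $k=0$, then $R=0$. If $k\ge1$, then for every factorization $Q=Q''Q'$,
\begin{equation}\label{eq:corr2}
\|R\|\le\frac{\|B\|}{\sigma_k(BQ\Pi)},\qquad\|Q'R\|\le\|B\|\,\frac{\omega_{k-1}(BQ'')\,\omega_k(Q')}{\omega_k(BQ\Pi)} .
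\end{equation}
\end{lemma}

\textbf{Proof.}
The case $k=0$ is immediate. Otherwise, let $E\subset\cP_N$ be spanned by the first $k$ right singular vectors $p_1,\dots,p_k$ of $BQ\Pi$. Define $Rw\in E$ by requiring that $BQRw$ be the orthogonal projection of $Bw$ onto $BQE$. Then
\begin{equation*}
\|Bw-BQRw\|_W\,\omega_k(BQ\Pi)=\|Bw\wedge BQp_1\wedge\dots\wedge BQp_k\|\le\omega_{k+1}(B)\,\omega_k(Q)\|w\|_W ,
\end{equation*}
which is (\ref{eq:corr1}). The bound $\|BQR\|\le\|B\|$ gives the first part of (\ref{eq:corr2}). The restriction of $BQ''$ to $Q'E$ multiplies $k$-volumes by at least $\omega_k(BQ\Pi)/\omega_k(Q')$. Its smallest singular value is at least this number divided by $\omega_{k-1}(BQ'')$, which gives the second part.
\qed

\begin{lemma}\label{lem:pliss}
Let $k\ge1$, $\gamma\in\R$, and $\sqrt N\ge2kM^ke^\gamma$. Along a segment, let $s$ maximize $e^{\gamma(t-s)}\omega_k(U_{t,s})$ over an interval $[u,t]$. Then $\omega_k(U_{\tau,s}\Pi)\ge\frac12e^{-\gamma(\tau-s)}$ for $s<\tau\le t$.
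\end{lemma}

\textbf{Proof.}
The maximized quantity equals $1$ at $t$, so $\omega_k(U_{t,s})>0$. Maximality also gives $\omega_k(U_{t,\tau})\le e^{\gamma(\tau-s)}\omega_k(U_{t,s})$. By (\ref{eq:U}) and multilinearity, $\wedge^kU_{s+1,s}$ and $\wedge^k(U_{s+1,s}\Pi)$ differ in norm by at most $kM^k/\sqrt N$. Therefore
\begin{equation*}
\omega_k(U_{t,s}\Pi)\ge\omega_k(U_{t,s})-\frac{kM^k}{\sqrt N}\,\omega_k(U_{t,s+1})\ge\frac12\omega_k(U_{t,s}).
\end{equation*}
The claim follows from $\omega_k(U_{t,s}\Pi)\le\omega_k(U_{t,\tau})\,\omega_k(U_{\tau,s}\Pi)$.
\qed

We now select the time scales. Put
\begin{equation*}
\epsilon=\frac{\delta^2}{20m^2},\qquad\ell_k=\Big(\frac6{\delta\epsilon}\Big)^{m-k}\quad(0\le k\le m).
\end{equation*}

\begin{lemma}\label{lem:scales}
Let $N\ge N_*$, $a_0\ge1$, $a_j=(1+\delta)^ja_0$, $\Theta_j=e^{m\epsilon a_j}$, and $J\ge1$. Consider a segment of length $T\ge\ell_0a_J$ such that, for all $j\ge0$,
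\begin{equation}\label{eq:growth}
\|U_{t,s}\|\le e^{\epsilon a_j}\quad\text{whenever }0\le t-s\le\ell_0a_j .
\end{equation}
Then there are times $0\le t_0<\dots<t_J\le T$ and indices $0\le k_j<m$ such that, for $1\le j\le J$:
\begin{itemize}
\item[(a)] $a_j\le t_j-t_0\le\ell_0a_j$;
\item[(b)] $\omega_{k_j+1}(B_j)\le\Theta_je^{-a_j}$;
\item[(c)] if $k_j\ge1$, then $\sigma_{k_j}(Q_j)\ge1/(2\Theta_j)$, and for $j=1$ the same bound holds for $Q_1\Pi$.
\end{itemize}
\end{lemma}

\textbf{Proof.}
We go from the largest scale to the smallest by updating a triple $(j,s,k)$ with $k<m$. To the triple we attach $u=s+\lfloor\ell_ka_{j-1}\rfloor$, $t=s+\lfloor\ell_ka_j\rfloor$, and the window $[s,t]$. We maintain the property
\begin{equation}\label{eq:inv}
\omega_k(U_{\tau,s}\Pi)\ge\tfrac12e^{-\epsilon(\tau-s)/\ell_k},\qquad s<\tau\le t .
\end{equation}
It holds for the initial triple $(J,0,0)$. Note that $t-u\ge\delta\ell_ka_{j-1}-1\ge\delta\ell_ka_j/2\ge a_j$.

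\emph{Case 1: $\omega_{k+1}(U_{t,u})\le e^{-a_j}$.} Record $(s_j,k_j,u_j,t_j)=(s,k,u,t)$. If $j=1$, stop. Otherwise pass to $(j-1,s,k)$. Its window is $[s,u]$, so (\ref{eq:inv}) persists.

\emph{Case 2: $\omega_{k+1}(U_{t,u})>e^{-a_j}$.} Since $t-u\ge a_j$, (\ref{eq:vol}) forces $k+1<m$. Apply Lemma~\ref{lem:pliss} on $[u,t]$ with index $k+1$ and $\gamma=\epsilon/\ell_{k+1}\le1$. This is allowed because $\sqrt{N_*}\ge2e\,mM^m$. Comparing the maximizer $s'$ with $u$ and using (\ref{eq:growth}), we obtain $\gamma(t-s')+m\epsilon a_j\ge\gamma(t-u)-a_j$. Hence
\begin{equation*}
t-s'\ge\frac{\delta\ell_ka_j}2-\frac{2a_j}\gamma=\frac{\ell_{k+1}a_j}{\epsilon}\ge\ell_{k+1}a_j .
\end{equation*}
Pass to $(j,s',k+1)$. Its window lies in $[u,t]$, and (\ref{eq:inv}) holds by Lemma~\ref{lem:pliss}.

Case 2 occurs fewer than $m$ times, so the procedure stops. Put $t_0=s_1$. The windows are nested, so
\begin{equation*}
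s_j\le t_0\le t_{j-1}\le u_j\le t_j-a_j,\qquad t_j\le s_j+\ell_0a_j .
\end{equation*}
This gives (a). Item (b) follows from $B_j=U_{t_j,u_j}U_{u_j,t_{j-1}}$ and (\ref{eq:growth}). If $k=k_j\ge1$, then (\ref{eq:inv}) and (\ref{eq:growth}) give $\sigma_k(U_{t_j,s_j}\Pi)\ge\frac12e^{-k\epsilon a_j}$. For $j=1$ this operator is $Q_1\Pi$. In general it equals $Q_jU_{t_0,s_j}\Pi$, so $\sigma_k(Q_j)\ge\frac12e^{-(k+1)\epsilon a_j}$. This proves (c).
\qed

The last lemma provides (\ref{eq:growth}). It adapts the classical argument for instability by linearization~\cite[Sec.~5.1]{Henry}.

\begin{lemma}\label{lem:subexp}
Let $N\ge4M^2$ and let (\ref{eq:sys}) be $(\cP_N,\cH)$-stable. For each $\eta>0$ there are $C_\eta,r_\eta>0$ such that $\|U_{t,s}\|\le C_\eta e^{\eta(t-s)}$ along all segments of size $r_\eta$.
\end{lemma}

\textbf{Proof.}
Let $U^\zeta$ be the evolution operator along the zero solution. Put $\mu(t)=\sup_\zeta\|U^\zeta_{t,0}\|$ and $\nu(t)=\sup_\zeta\|U^\zeta_{t,0}\Pi\|$. By forward invariance $\mu$ is submultiplicative, so $\rho=\lim\mu(t)^{1/t}$ exists and $\mu(t)\ge\rho^t$.

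Suppose that $\rho>1$. Choose $1<\rho_2<\rho<\rho_1<\rho_2^{1+\alpha}$ and $C$ with $\mu(t)\le C\rho_1^t$. By (\ref{eq:U}), $\mu(t)\le\nu(t)+\mu(t-1)/2$. There are infinitely many $t$ with $\mu(t)\ge\mu(t-1)$, and at these times $\nu(t)\ge\rho^t/2$. So for any $Z>1$ there are $\zeta\in\cH$, $p\in\cP_N\setminus\{0\}$, and $T'$ with $\rho_2^{-T'}\|U^\zeta_{T',0}p\|_W\ge Z\|p\|_W$.

Let $T$ maximize $\rho_2^{-t}\|U^\zeta_{t,0}p\|_W$ over $[0,T']$. Scale $p$ so that $\|U^\zeta_{T,0}p\|_W=c$, with $c\le\bar r/3$ to be chosen. Then $\|p\|_W\le c/Z$, and $\|U^\zeta_{t,0}p\|_W\le c_t:=c\rho_2^{t-T}$ for $t\le T$. Let $y$ be the solution issued from $p$. If $t\le T$ and $\|y_i\|_W\le2c_i$ for all $i<t$, then (\ref{eq:G}) gives
\begin{equation*}
\|y_t-U^\zeta_{t,0}p\|_W\le\sum_{i<t}C\rho_1^{t-1-i}K(3c_i)^{1+\alpha}\le C'c_t^{1+\alpha},
\end{equation*}
where $C'$ does not depend on $Z$ or $c$. Fix $c$ with $C'c^\alpha\le1/2$. By induction the estimate holds up to $T$, so $\|y_T\|_W\ge c/2$. Since $Z$ is arbitrary, this contradicts stability, in view of (\ref{eq:smooth}).

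Thus $\rho\le1$, and $\mu(\tau)\le e^{\eta\tau}/2$ for some $\tau\ge1$. By (S) and Gr\"onwall's inequality, $\|U_{t+1,t}-U^\zeta_{t+1,t}\|=O(r^\alpha)$ uniformly along segments of size $r$. For small $r$ we get $\|U_{s+\tau,s}\|\le e^{\eta\tau}$, and the claim holds with $C_\eta=M^\tau$.
\qed

\textbf{Proof of Theorem~\ref{thm:main}.}
Only the ``only if'' part needs a proof. By (\ref{eq:smooth}), there are $r_0>0$ and $\beta\in\mathcal{KL}$ such that $\|y_t\|_W\le\beta(\|y_0\|_W,t)$ for all $\zeta\in\cH$ and all $y_0\in\cP_N$ with $\|y_0\|_W\le r_0$.

\emph{Step 1: constants.} Apply Lemma~\ref{lem:subexp} with $\eta=\epsilon/(2\ell_0)$. Let $a_j$ and $\Theta_j$ be as in Lemma~\ref{lem:scales}, with $a_0\ge\max(a_*,1)$ so large that, for all $j\ge0$,
\begin{equation}\label{eq:a0}
\begin{gathered}
C_\eta\le e^{\epsilon a_0/2},\qquad\Theta_0\ge4,\qquad2e^{-a_0/2}\le r_0,\qquad\ell_0a_{j+1}\le e^{\delta a_j},\\
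e^{-a_j/2}\le\tfrac14e^{-\delta a_j},\qquad\sum_{i\ge j}e^{-(1-\delta/2)a_i}\le e^{-(1-\delta)a_j}.
\end{gathered}
\end{equation}
Put $r=\min(r_\eta,\bar r/2,e^{-2a_0})$. Consider any segment of size $r$ and length $T\ge\ell_0a_1$. It satisfies (\ref{eq:growth}). Define $J$ by $\ell_0a_J\le T<\ell_0a_{J+1}$, and take $t_j,k_j$ from Lemma~\ref{lem:scales}. Each $[t_{j-1},t_j]$ is $a_{j-1}$-short, and $[t_J,T]$ is $a_J$-short.

\emph{Step 2: the operators $R_j$.} Let $D_0=1$ and $D_j=\Theta_j^4D_{j-1}$. Then
\begin{equation*}
\log D_j\le4m\epsilon\,\frac{1+\delta}{\delta}\,a_j\le\frac{\delta a_j}{4m}.
\end{equation*}
We construct $R_j:W\to\cP_N$ by induction on $j$, so that $E_j=B_j-Q_jR_j$ satisfies
\begin{equation}\label{eq:RE}
\|R_j\|\le D_j,\qquad\|E_j\|\le e^{-a_j/2}.
\end{equation}
Write $k=k_j$. If $k=0$, take $R_j=0$ and use Lemma~\ref{lem:scales}(b). If $k\ge1$, we claim that
\begin{equation}\label{eq:transv}
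\sigma_k(Q_j\Pi)\ge\Theta_j/D_j .
\end{equation}
For $j=1$ this follows from Lemma~\ref{lem:scales}(c). For $j\ge2$, substituting $B_{j-1}=Q_{j-1}R_{j-1}+E_{j-1}$ in $Q_j=B_jB_{j-1}Q_{j-2}$ gives
\begin{equation*}
Q_j=(Q_j\Pi)R_{j-1}Q_{j-2}+B_jE_{j-1}Q_{j-2}.
\end{equation*}
Since $\Theta_j^4\le e^{a_{j-1}/2}$, the last term has norm at most $\Theta_j^2e^{-a_{j-1}/2}\le1/(4\Theta_j)$. Lemma~\ref{lem:scales}(c) then yields $\sigma_k(Q_j\Pi)D_{j-1}\Theta_j\ge1/(4\Theta_j)$, which implies (\ref{eq:transv}).

Now apply Lemma~\ref{lem:corr} with $B=B_j$ and $Q=Q_{j-1}$. By (\ref{eq:transv}) we have $\|R_j\|\le D_j$ and $\omega_k(Q_j\Pi)\ge D_j^{-m}$. Hence
\begin{equation*}
\|E_j\|\le\Theta_j^2D_j^me^{-a_j}\le e^{(2m\epsilon+\delta/4-1)a_j}\le e^{-a_j/2},
\end{equation*}
and (\ref{eq:RE}) is proved.

\emph{Step 3: tracking.} Condition (\ref{eq:T1}) follows from (\ref{eq:RE}) and (\ref{eq:a0}). For $i>j$ we have $\|Q_jR_i\|\le\Theta_iD_i\le e^{\delta a_{i-1}/2}$, so (\ref{eq:a0}) also gives (\ref{eq:T2}). By (\ref{eq:proj}), $\|x_{t_0}-\Pi x_{t_0}\|_\infty\le e^{-2a_0}$. Lemma~\ref{lem:track}(b) provides a solution $y$ with $y_{t_0}\in\cP_N$, $\|y_{t_0}\|_W\le r_0$, and $\|y_{t_J}-x_{t_J}\|_W\le e^{-a_J}$. Lemma~\ref{lem:track}(a), applied on $[t_J,T]$, gives $\|y_T-x_T\|_W\le2e^{-(1-\delta)a_J}\le e^{-a_J/2}$. Since $\zeta(t_0+\cdot)\in\cH$ and $T-t_0\ge a_J$,
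\begin{equation}\label{eq:decay}
\|x_T\|_W\le\varphi(T):=\beta(r_0,a_J)+e^{-a_J/2}.
\end{equation}
The function $\varphi$ does not depend on the segment, and $\varphi(T)\to0$ as $T\to\infty$.

\emph{Step 4: conclusion.} Choose $T_0\ge\ell_0a_1$ such that $\varphi(T)\le r/M$ for $T\ge T_0$. By (\ref{eq:smooth}), a solution with $\|x_t\|_W\le r$ exists up to time $t+1$ and satisfies $\|x_{t+1}\|_W\le M\|x_t\|_W$. If $\|x_0\|_W\le rM^{-T_0}$, it follows that $\|x_t\|_W\le r$ for $t\le T_0$. By (\ref{eq:decay}) and induction, the same holds for all $t$. Consequently $\|x_t\|_W\le M^t\|x_0\|_W$ for all $t$, and $\|x_t\|_W\le\varphi(t)$ for $t\ge T_0$. These two bounds give stability and local attractivity in $W$, uniformly in $x_0$ and $\zeta$.

If $x_0\in\cC$ is small, then $\|x_1\|_W\le M\|x_0\|_\infty$ by (\ref{eq:smooth}), and we restart at time $1$ as in~\cite{LS}. The $\mathcal{KL}$ estimate follows by the usual construction~\cite[proof of Lem.~4.5]{Khalil}.
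\qed

\subsection{Global uniform asymptotic stability}

We say that the trajectories are \emph{uniformly bounded} if, for each $c>0$, the solutions with $\|x_0\|_\infty\le c$ and $\zeta\in\cH$ exist on $\R_+$ and admit a common bound.

\begin{theorem}\label{thm:global}
Assume (L) and (S) for every $H>0$, with constants that may depend on $H$. Then (\ref{eq:sys}) is $(\cC,\cH)$-globally uniformly asymptotically stable if and only if its trajectories are uniformly bounded and it is $(\cP_N,\cH)$-globally uniformly asymptotically stable for every $N$. The $\mathcal{KL}$ function may depend arbitrarily on $N$.
\end{theorem}

\textbf{Proof.}
Necessity is clear. For sufficiency, Theorem~\ref{thm:main} gives local uniform asymptotic stability in $\cC$. Solutions issued from a bounded subset of $\cC$ are uniformly bounded in $W$ for $t\ge1$. It remains to show that they enter any given ball of $W$ centered at $0$ within a uniform time. Suppose not. Then for some $0<r_1<r_2$, the class $\mathcal S$ of segments with $r_1\le\|x_t\|_W\le r_2$ at all their integer times contains segments of every length. Here we take $H=3r_2$.

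\emph{Step 1: a gap in the volume growth.} Let $\Omega_k(T)$ be the supremum of $\omega_k(U_{T,0})$ over the segments of length $T$ in $\mathcal S$. It is submultiplicative, by forward invariance. Hence $\Lambda_k=\lim_TT^{-1}\log\Omega_k(T)\in[-\infty,\infty)$ exists, and $\Omega_k(T)\ge e^{\Lambda_kT}$. We have $\Lambda_0=0$, and $\Lambda_k/k\to-\infty$ by (\ref{eq:U}). Let $k$ be the largest maximizer of $\Lambda_k+2k$, and write $\Lambda=\Lambda_k$. Then $\Lambda_{k+1}\le\Lambda-2-2b$ for some $b\in(0,1]$, and $\Lambda_{k-1}\le\Lambda+2$ if $k\ge1$.

Put $\vartheta=b\delta/(2\log M+6)$ and $\eta=b\vartheta/16$. There is $C\ge1$ such that, along all segments in $\mathcal S$,
\begin{equation}\label{eq:upper}
\begin{gathered}
\omega_{k+1}(U_{t,s})\le Ce^{(\Lambda-2-2b+\eta)(t-s)},\qquad\omega_k(U_{t,s})\le Ce^{(\Lambda+\eta)(t-s)},\\
\omega_{k-1}(U_{t,s})\le Ce^{(\Lambda+2+\eta)(t-s)}\quad\text{if }k\ge1 .
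\end{gathered}
\end{equation}

\emph{Step 2: extremal segments.} For every large $N$, the class $\mathcal S$ contains arbitrarily long segments along which
\begin{equation}\label{eq:lower}
\omega_k(U_{t,0}\Pi)\ge\tfrac12e^{(\Lambda-\eta)t},\qquad t\ge1 .
\end{equation}
This is trivial if $k=0$. Otherwise, take a segment with $\omega_k(U_{T,0})\ge e^{\Lambda T}/2$ and apply Lemma~\ref{lem:pliss} on $[0,T]$ with $\gamma=\eta-\Lambda$. The maximum lies between $e^{\eta T}/2$ and $Ce^{2\eta(T-s)}$, so $T-s\to\infty$ as $T\to\infty$. It suffices to discard the part of the segment before $s$.

\emph{Step 3: tracking.} For a large integer $\tau_0$, define
\begin{equation*}
d_j=\lfloor\vartheta\tau_{j-1}\rfloor,\qquad\tau_j=\tau_{j-1}+d_j,\qquad t_j=\tau_j-\tau_0,\qquad a_j=(2+b)\tau_j .
\end{equation*}
Then $a_j\le(1+\delta)a_{j-1}$, the interval $[t_{j-1},t_j]$ is $a_{j-1}$-short by (\ref{eq:U}), and $2\eta t_j\le4\eta\tau_{j-1}\le bd_j/2$. Along a segment from Step 2, let $R_j$ be given by Lemma~\ref{lem:corr} with $B=B_j$ and $Q=Q_{j-1}$. By (\ref{eq:upper}) and (\ref{eq:lower}), for $i>j$,
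\begin{align*}
\|B_j-Q_jR_j\|&\le2C^2e^{-(2+2b)d_j+2\eta t_j}\le2C^2e^{-bd_j/2}e^{a_{j-1}-a_j},\\
\|Q_jR_i\|e^{-a_{i-1}}&\le2C^2M^{d_i}e^{2(\tau_i-\tau_j)+2\eta t_i-a_{i-1}}\le2C^2e^{-2\tau_j-b(1-\delta/2)\tau_{i-1}} .
\end{align*}
The $\tau_i$ are distinct integers, so the second bound sums over $i>j$ to at most $C'e^{-a_j+b\delta\tau_j/2}$, where $C'$ depends only on $C$ and $b$. We can therefore fix $\tau_0$, independently of $N$ and $J$, so that $a_0\ge a_*$ and (\ref{eq:T1}), (\ref{eq:T2}) hold.

Next fix $N$ so large that Step 2 applies and $r_2/\sqrt N\le e^{-2a_0}$. For every $J$, Lemma~\ref{lem:track}(b) gives a solution with $y_0\in\cP_N$, $\|y_0\|_W\le r_2+1$, and $\|y_{t_J}\|_W\ge r_1-e^{-a_J}$. But by assumption and (\ref{eq:smooth}), such solutions tend to zero uniformly in $W$. Letting $J\to\infty$ gives a contradiction.
\qed

\begin{remark}
For time-invariant systems, \cite[Cor.~1]{KPCW} derives global uniform asymptotic stability from stability, uniform boundedness, and the convergence of all trajectories. Under the regularity assumptions of Theorem~\ref{thm:global}, convergence is needed only for polynomial initial conditions. Indeed, stability, continuous dependence, and compactness make this convergence uniform on the balls of each $\cP_N$.
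\end{remark}

\subsection{Linear systems and exponential stability}

In these two cases a much smaller space is available. Times are again real.

\begin{theorem}\label{thm:linear}
Assume (L), and let $\lambda>L$.
\begin{itemize}
\item[(i)] If each $f(\xi,\cdot)$ is linear, then $(\cE_\lambda,\cH)$-stability $\Leftrightarrow$ $(\cC,\cH)$-stability.
\item[(ii)] If each $f(\xi,\cdot)$ is linear, then $(\cE_\lambda,\cH)$-local uniform asymptotic stability $\Leftrightarrow$ $(\cC,\cH)$-global exponential stability.
\item[(iii)] If (D) holds, then $(\cE_\lambda,\cH)$-local exponential stability $\Leftrightarrow$ $(\cC,\cH)$-local exponential stability.
\end{itemize}
Suppose in addition that $Df(\xi,0)$ acts on constant functions as a matrix $\Sigma$ independent of $\xi$. Then (ii) and (iii) also hold with $\lambda=0$, and so does (i) if $\Sigma$ is invertible.
\end{theorem}

\textbf{Proof.}
Only the implications ``$\Rightarrow$'' need a proof. We start with the linear case, and write $D(t)=f(\zeta(t),\cdot)$ and $U_{t,s}$ for the evolution operator on $\cC$. If $\lambda=0$ in (ii), then $\Sigma$ is invertible, since otherwise there would be nonzero constant solutions.

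Define the matrix $\Delta(t)$ by $\Delta(t)v=\lambda v-D(t)(e_\lambda v)$. Either $v^\top\Delta(t)v\ge(\lambda-L)|v|^2$ with $\lambda>L$, or $\lambda=0$ and $\Delta=-\Sigma$. In both cases, for $s<s'$, the matrix $\int_s^{s'}e^{\lambda(t-s)}\Delta(t)\,\mathrm dt$ has an inverse of norm at most $c_1/(s'-s)$, with $c_1$ independent of $\zeta,s,s'$.

Let $S(g)$ be the state at time $2$ of the solution of $\dot z=D(t)z_t+g(t)$ with $z_0=0$. Gr\"onwall's inequality gives $\|S(g)\|_\infty\le e^{2L}\sup_{t\le2}|\int_0^tg|$. Let $\|x_0\|_\infty\le1$, and extend $x_0$ to a function $y$ by $y(t)=\max(1-t,0)x(0)$ for $t\ge0$. Since $y_2=0$, we have $x_2=S(g)$ with $g=D(t)y_t-\dot y$, and $|g|\le L+1$.

Split $[0,2]$ at the points $s_i=2i/q$. On $[s_i,s_{i+1})$ set $\tilde g(t)=e^{\lambda(t-s_i)}\Delta(t)v_i$, where $v_i$ is chosen so that $g$ and $\tilde g$ have the same integral over this interval. Then $|v_i|\le c_1(L+1)$. The primitive of $g-\tilde g$ vanishes at every $s_i$, so $\|S(g-\tilde g)\|_\infty\le c_2/q$, with $c_2$ independent of $q$, $\zeta$, and $x_0$. Fix $q\ge2c_2$. The function $e^{\lambda(t-s_i)}v_i$ solves the equation with forcing $\tilde g$ on $[s_i,s_{i+1})$. By superposition,
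\begin{equation*}
S(\tilde g)=\sum_{i=0}^{q-1}\big(e^{2\lambda/q}U_{2,s_{i+1}}-U_{2,s_i}\big)e_\lambda v_i .
\end{equation*}

Let $\mu(t)$ and $\nu(t)$ be the suprema of $\|U_{t,0}\phi\|_\infty$ over $\zeta\in\cH$ and $\|\phi\|_\infty\le1$, with $\phi\in\cC$ and $\phi\in\cE_\lambda$ respectively. Applying $U_{t,2}$ to $x_2=S(\tilde g)+S(g-\tilde g)$ and using forward invariance, we obtain
\begin{equation*}
\mu(t)\le c_3\sup_{[t-2,t]}\nu+\tfrac12\mu(t-2),\qquad t\ge2 .
\end{equation*}
Moreover $\mu\le e^{2L}$ on $[0,2]$. If $\nu$ is bounded then so is $\mu$, which proves (i). If also $\nu\to0$, then $\mu\to0$, and the decay is exponential because $\mu$ is submultiplicative. This proves (ii).

For (iii), let $U$ and $\mu$ refer to the linearization at the origin. By (D) and Gr\"onwall's inequality, $\|x_t-U_{t,0}x_0\|_\infty=o(\|x_0\|_\infty)$, uniformly in $\zeta$ and on bounded time intervals. Scaling $x_0\in\cE_\lambda$ to zero shows that the linearization inherits the exponential estimate on $\cE_\lambda$. By (ii), $\mu(T)\le1/4$ for some $T$. Hence $\|x_T\|_\infty\le\|x_0\|_\infty/2$ for all small $x_0\in\cC$ and all $\zeta\in\cH$, and iteration completes the proof.
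\qed

\begin{remark}
For (\ref{eq:ex}), the matrix $\Sigma=\partial_1F(0,0)+\partial_2F(0,0)$ does not depend on the delay. Its local exponential stability is therefore decided by constant initial conditions. The dimension $n$ in Theorem~\ref{thm:linear} is optimal. If $\dim X<n$, choose a unit vector $v$ orthogonal to $\{\phi(0):\phi\in X\}$. The unstable system $\dot x=(2vv^\top-I)x$ is then exponentially stable on $X$.
\end{remark}

\subsection{Two counterexamples}

The first example shows that, under the assumptions of~\cite{LS} alone, no finite-dimensional space decides any of the stability properties.

\begin{example}\label{ex:lip}
Let $n=1$ and let $X\subset\cC$ be finite-dimensional. Exponentials are linearly independent, so there is $\lambda\in[1,2]$ with $e_\lambda\notin X$. Consider
\begin{equation*}
\dot x(t)=-x(t)+\max\Big(0,\ (1+\lambda)x(t)-4\max_{\theta\in[-1,0]}\big|e^{-\lambda\theta}x(t+\theta)-x(t)\big|\Big).
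\end{equation*}
The vector field is time-invariant, positively homogeneous, and globally Lipschitz with $L=38$, whatever $X$ is. The origin is unstable, since $ce^{\lambda t}$ is a solution for every $c>0$. We show that the system is nevertheless globally exponentially stable on $X$.

Let $x_0\in X$ with $\|x_0\|_\infty=1$. If $x(0)\le0$, then $x(t)=x(0)e^{-t}$. Otherwise put $w(t)=e^{-\lambda t}x(t)$ and $d(t)=\max_\theta|w(t+\theta)-w(t)|$. On $\R_+$ we have $0<w\le1$ and $\dot w=-\rho w$, where $\rho=\min(1+\lambda,4d/w)$. With $t'=\max(t-1,0)$, we have $d(t)/w(t)\ge w(t')/w(t)-1\ge\int_{t'}^t\rho$. Therefore
\begin{equation}\label{eq:rho}
\rho(t)\ge\min\Big(1+\lambda,\ 4\int_{t'}^t\rho\Big).
\end{equation}
Since $e_\lambda\notin X$, the map $x_0\mapsto d(0)$ is a norm on $X$. The solutions issued from the unit sphere of $X$ are equicontinuous on $[-1,1]$. Hence $\rho$ has a uniform positive lower bound on a fixed interval starting at $0$, and by (\ref{eq:rho}) also on $[1/2,1]$. By (\ref{eq:rho}) again, this bound doubles on each following interval of length $1/2$ until it reaches $1+\lambda$, where it stays. Thus $\dot x=-x$ after a time that depends only on $X$, and the claim follows by homogeneity.
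\end{example}

The second example shows that Theorem~\ref{thm:main} has no analogue for mere stability, even if all degrees are tested.

\begin{example}\label{ex:stab}
Take $n=3$, $A=\R_+$, and $\cH=\{t\mapsto s+t:s\ge0\}$. This describes one time-varying system started at an arbitrary time $s\ge0$. Let $b\ge0$ be continuous, supported in $[0,1]$, and of integral $1$. Let $\chi:\R\to[0,1]$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. On successive cycles $[T_j,T_{j+1}]$, with $T_0=0$, let
\begin{align*}
\dot z(t)&=-e^{-1}z(t-1),\\
\dot u(t)&=-b(t-T_j)u(T_j)+b(t-T_j-1)y(t)I(t),\qquad I(t)=\int_{t-1}^t\big(z(\tau)-e^{-\tau}\big)^2\mathrm d\tau,\\
\dot y(t)&=c_j(t)\chi\big(u(t)/\kappa_j\big)y(t).
\end{align*}

The parameters are chosen recursively. Suppose that a solution starts at $s\le T_j$ from a polynomial of degree at most $j$. For $t\in[T_j+1,T_j+2]$, the method of steps shows that $z$ is a polynomial of degree at most $j+T_j+3$ on a subinterval of $[t-1,t]$ of length $1/2$. Hence $I(t)\ge q_j$ for some $q_j\in(0,1]$ that depends only on $j$ and $T_j$. Put $\kappa_j=2^{-j}q_j$. Then choose $T_{j+1}$ and a continuous function $c_j$ supported in $[T_j+2,T_{j+1}]$, with $0\le c_j\le\kappa_j^2$ and $\int c_j=\log2$. The bound on $c_j$ ensures (L) and (S), with $\alpha=1$, on every ball.

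The system is not $(\cC,\cH)$-stable. Start at a large time $T_j$ with $z(t)=e^{-t}$, $u=0$, and a small constant $y\ne0$. Then $u$ remains zero and $y$ doubles in every cycle.

The system is $(\cP_N,\cH)$-stable for every $N$. Start from $\cP_N$ at time $s$. The function $|y|$ is nondecreasing and at most doubles in each cycle. All cycles after the first $N+1$ that the solution meets satisfy $j\ge N$ and $T_j\ge s$. In such a cycle $u(T_j+1)=0$, so $|u|\ge q_j|y(T_j)|$ on $[T_j+2,T_{j+1}]$. Thus $y$ can change only if $|y(T_j)|\le2^{-j}$. Since also $|y(T_j)|\le2^j|y(s)|$, we obtain
\begin{equation*}
\sup_{t\ge s}|y(t)|\le\max\big(2^{N+1}|y(s)|,\ 2|y(s)|^{1/2}\big).
\end{equation*}
The $z$-equation is exponentially stable because $0<e^{-1}<\pi/2$~\cite{HVL}. Finally $|u|\le2\|u_s\|_\infty+\sup|y|\sup I$. These bounds are uniform in $s$, which proves the claim.
\end{example}

\section{Conclusion}\label{sec:conclusion}

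For retarded systems with a uniformly H\"older continuous derivative and a forward invariant family of signals, local uniform asymptotic stability is decided by polynomial initial conditions of a degree that depends only on $n$ and $Lh_M$. For local exponential stability, and for linear systems, a space of dimension $n$ is enough. The examples show that $W$ cannot be replaced by polynomials in the theorem of~\cite{LS} for merely Lipschitz vector fields, or for the mere stability of nonlinear systems. Our bound $N_*$ is doubly exponential in $Lh_M$, and we do not know the smallest admissible degree. Our global nonlinear result assumes uniform boundedness and uses all degrees. Global exponential stability of nonlinear systems and input-to-state stability are not treated here.

\end{document}
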